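# Location of Worst Cases in Semi-infinite Programs with Existence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-infinite existence constraint demands a feasible recourse decision for every parameter value in an infinite set. If this set is a polytope and the constraints are jointly convex in parameters and recourse, it suffices to check the vertices. We determine what must be checked when joint convexity is lost. For continuous constraints that are convex in the parameters and, separately, in the recourse variables, the answer is exactly the union of the faces of dimension at most $H-1$, where $H$ is the Helly number of the compact recourse host set. For $k$ continuous and $p$ integer recourse variables, dimension $2^p(k+1)-1$ therefore suffices, whatever the number of parameters and constraints. We also treat nonconvex recourse in $k$ variables, with constraints quasiconvex in the parameters. If the lower-level sublevel sets have at most $m$ components, each contractible, the exact dimension is $m(k+1)-1$. The same holds if the lower level has a fixed feasible set and at most $m$ global minimizers. Under a Lipschitz assumption, these dimensions become the exponents of iteration bounds for adaptive discretization restricted to such faces.

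**Keywords** Semi-infinite programming · Adjustable robust optimization · Flexibility analysis · Helly number · Discretization

**Mathematics Subject Classification** 90C34 · 90C47 · 90C17 · 52A35

## 1 Introduction

Existence-constrained semi-infinite programs (ESIPs) ask for a design $x$ such that every parameter value $y$ in an infinite set $\mathcal Y$ admits a feasible recourse decision $z$. They arise in flexible process design [1, 2] and in adjustable robust optimization [3]. Djelassi and Mitsos [4] solve them globally, without convexity assumptions, by repeatedly computing a worst-case parameter value and adding it to a discretization of $\mathcal Y$.

Earlier approaches rest on knowing in advance where the worst case is. Halemane and Grossmann [1] show that it is attained at a vertex if $\mathcal Y$ is a polytope and the constraints are jointly convex in $(y,z)$. Swaney and Grossmann [2] and Takeda et al. [5] give quasiconvexity conditions with the same conclusion. The vertex property also underlies the finite convergence of column-and-constraint generation [6].

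The property is fragile. It fails for the bilinear function $yz$ on $[-1,1]^2$, for linear programs with uncertain recourse coefficients [3], and for heat exchanger networks [7]. On the other hand, the only point generated in the case study of [4] is a vertex, although the hypotheses of [1] are violated there. This raises the question of what remains of the vertex theorem beyond its hypotheses. Which part of $\mathcal Y$ has to be searched?

Some linear cases are elementary. For continuous recourse and constraints $A(y)z\le b(y)$ with affine data, one can fix a Farkas multiplier $\lambda$ and minimize $\lambda^\top b(y)$ on the slice $\lambda^\top A(y)=0$ of $\mathcal Y$. The extreme points of this slice lie in faces of dimension at most $n_z$, the number of recourse variables (cf. Dubins [8]). For integer recourse and uncertain right-hand sides, Doignon's theorem [9] bounds the number of relevant inequalities, as exploited by Eisenbrand and Shmonin [10]. We are not aware of a general answer for nonlinear, mixed-integer, or nonconvex recourse.

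The closest geometric results are Helly-type theorems. Amenta [11], Kalai and Meshulam [12], and Colin de Verdière et al. [13] obtain the Helly number $m(k+1)$ for families in $\mathbb R^k$ whose intersections consist of at most $m$ convex or topologically trivial pieces. Holmsen and Hubard [14] prove Helly-type theorems for fibers of continuous maps. In a nonconvex ESIP, one may control each individual set of recourse decisions, but typically not the intersections of such sets.

Here, we answer the question exactly for two classes of ESIPs with polytopal $\mathcal Y$.

- For constraints that are convex in $y$ and, separately, in $z$, it is necessary and sufficient to check the faces of dimension less than the Helly number of the lower-level host set. This set may be any compact set (Theorem 3.1).
- For constraints that are quasiconvex in $y$, convexity in $z$ can be replaced by a bound $m$ on the number of components of the lower-level sublevel sets, provided these are contractible. The exact face dimension is then $m(n_z+1)-1$ (Theorem 3.3).

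Let $\ell$ denote the respective face dimension. For Lipschitz problems, known packing bounds for adaptive discretization [15] have the number $n_x$ of design variables or the number $n_y$ of parameters in the exponent [16, 17]. For Lipschitz problems in the two classes, we obtain the exponent $\ell$. If convexity in $y$ is replaced by smoothness, $\mathcal Y$ is a box, and the lower-level feasible set is fixed, we obtain grids of accuracy $\varepsilon$ with $O(\varepsilon^{-(n_y+\ell)/2})$ points. The case $\ell=0$ corresponds to the second-order rate of Still [18] for regular semi-infinite programs.

Section 2 collects definitions and assumptions. Section 3 contains the main results, Sect. 4 their consequences for discretization, and Sect. 5 concludes.

## 2 Preliminaries

We adopt the formulation of [4]. All norms are Euclidean.

### 2.1 Definitions

**Definition 2.1** (*ESIP formulation*) With $\mathcal Z(y)=\{z\in\mathcal Z^0: h(y,z)\le 0\}$, we consider

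$$f^*=\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad \forall y\in\mathcal Y\ \big[\exists z\in\mathcal Z(y): g(x,y,z)\le 0\big].\tag{ESIP}$$

The lower-level and medial-level programs are

$$g^\diamond(x,y)=\min_{z\in\mathcal Z(y)}g(x,y,z),\tag{LLP}$$

$$g^*(x)=\sup_{y\in\mathcal Y}g^\diamond(x,y),\tag{MLP}$$

where $\min\emptyset=\infty$. We call $g$ and the components of $h$ the *constraint functions*. The lower level is *uncoupled* if $h$ is absent, so that $\mathcal Z(y)=\mathcal Z^0$.

**Definition 2.2** (*Test set and skeleton*) A nonempty closed set $\mathcal T\subseteq\mathcal Y$ is a *test set* if $\sup_{y\in\mathcal T}g^\diamond(x,y)=g^*(x)$ for all $x\in\mathcal X$. The *$\ell$-skeleton* $\mathcal Y_\ell$ of a polytope $\mathcal Y$ is the union of its faces of dimension at most $\ell$. Thus $\mathcal Y_\ell=\mathcal Y$ for $\ell\ge\dim\mathcal Y$.

Replacing $\mathcal Y$ by a test set does not change the feasible set of (ESIP). If $\mathcal Y$ is a box, $\mathcal Y_\ell$ consists of the points at which at most $\ell$ parameters are off their bounds.

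**Definition 2.3** (*Helly number*) Let $\mathcal U$ be a nonempty subset of a Euclidean space. A finite family of convex sets is *critical* for $\mathcal U$ if it has no common point in $\mathcal U$, whereas every proper subfamily has one. The *Helly number* $H(\mathcal U)\in\mathbb N\cup\{\infty\}$ is the supremum of the sizes of critical families.

A $k$-dimensional convex set has Helly number $k+1$. Moreover, $H(\mathbb Z^p\times\mathbb R^k)=2^p(k+1)$ [9, 19, 20]. Intersecting $\mathcal U$ with a convex set does not increase $H(\mathcal U)$.

**Definition 2.4** (*$m$-simple set*) A compact set is *$m$-simple* if it has at most $m$ connected components and each of them is contractible.

Examples are sets of at most $m$ points and unions of at most $m$ disjoint compact convex sets.

### 2.2 Assumptions

The first assumption holds throughout.

**Assumption 1** (*Host sets and functions*) The sets $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal Z^0\subset\mathbb R^{n_z}$ are nonempty and compact, $\mathcal Y\subset\mathbb R^{n_y}$ is a nonempty polytope, and $f,g,h$ are continuous.

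The set $\mathcal Z^0$ need not be convex or connected, so it may encode integrality. The next two assumptions are alternatives.

**Assumption 2** (*Convex recourse functions*) The constraint functions are defined and continuous for $z\in\operatorname{conv}\mathcal Z^0$ and are convex in $z$.

Under Assumption 2, convexity in $y$ always refers to every fixed $z\in\operatorname{conv}\mathcal Z^0$.

**Assumption 3** (*At most $m$ recourse modes*) One of the following holds.

(a) The set $\{z\in\mathcal Z(y):g(x,y,z)\le t\}$ is $m$-simple for all $x\in\mathcal X$, $y\in\mathcal Y$, and $t\in\mathbb R$.

(b) The lower level is uncoupled, and the set of global minimizers of (LLP) is $m$-simple for all $x\in\mathcal X$ and $y\in\mathcal Y$.

The following observation is used to place a worst case at a prescribed point.

**Proposition 2.1** *Let $G(w,z)$ be continuous and affine in $w\in\mathbb R^d$. Let $\bar w$ be the only maximizer of $\min_{z\in\mathcal Z^0}G(\cdot,z)$ on a neighborhood $\mathcal W$ of $\bar w$. For every $\bar y\in\mathcal Y_d$, there are an affine map $P:\mathcal Y\to\mathcal W$ and an affine function $e$ such that every test set of the uncoupled instance $g(x,y,z)=G(P(y),z)+e(y)$ contains $\bar y$.*

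*Proof* Let $\mathcal F\ni\bar y$ be a face of dimension at most $d$. Choose $P$ injective on $\mathcal F$ with $P(\bar y)=\bar w$, and scale its linear part so that $P(\mathcal Y)\subseteq\mathcal W$. Choose $e$ to vanish on $\mathcal F$ and to be negative on $\mathcal Y\setminus\mathcal F$. Then $\bar y$ is the only maximizer of the continuous function $g^\diamond(x,\cdot)$. Since test sets are closed, the claim follows. ∎

## 3 Location of Worst Cases

We treat Assumptions 2 and 3 in turn and then give two examples that delimit the results. All arguments in this section are pointwise in $x$, so they remain valid if $h$ also depends on $x$.

### 3.1 Convex Recourse Functions

Our aim is to turn a worst case inside a $d$-dimensional face into a critical family of $d+1$ convex sets. The sets are obtained by linearizing in $y$. In general, linearization preserves convexity in $z$ only near the point of expansion. The main step is therefore to find a critical system in an arbitrarily small neighborhood.

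**Lemma 3.1** *Let $d\ge1$, let $\Lambda\subset\mathbb R^d\times\mathbb R$ be nonempty and compact, and let $\psi(y)=\min_{(a,b)\in\Lambda}(b+a^\top y)$. Suppose that $\psi(0)=0>\psi(y)$ for all $y\ne0$. Then, for every $r>0$, there are points $y^0,\dots,y^d$ of norm at most $r$ and numbers $c_0,\dots,c_d$ such that*

$$b+a^\top y^i\le c_i,\qquad i=0,\dots,d,\tag{1}$$

*has no solution $(a,b)\in\Lambda$, whereas every proper subsystem has one.*

*Proof* Since $\psi(0)=0$, we have $b\ge0$ on $\Lambda$. Fix a $d$-simplex $\Delta$ in the unit ball of $\mathbb R^d$, and set

$$N=(d+1)(d+2),\qquad \gamma=2^{-N}\frac{\operatorname{vol}\Delta}{\operatorname{area}\partial\Delta},\qquad \rho=\frac{\gamma r}{3},\qquad \kappa=-\frac1\rho\max_{\|y\|=\rho}\psi(y)>0.$$

*Step 1: Small slopes are realized with small intercepts.* By concavity, $\psi(y)\le-\kappa\|y\|$ for $\|y\|\ge\rho$. For $\|\tau\|\le\kappa$, the minimax theorem therefore gives

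$$\min_{(a,b)\in\operatorname{conv}\Lambda}\ \sup_{y\in\mathbb R^d}\big(b+(a-\tau)^\top y\big)=\sup_{y\in\mathbb R^d}\big(\psi(y)-\tau^\top y\big)\le\rho\kappa .$$

The inner supremum on the left is finite only if $a=\tau$. Hence $(\tau,b)\in\operatorname{conv}\Lambda$ for some $b\le\rho\kappa$.

*Step 2: Selection of $d+1$ points.* Apply Step 1 to the vertices of $\kappa\Delta$. By Carathéodory's theorem, there is a set $\Lambda'\subseteq\Lambda$ of at most $N$ points such that every $\tau\in\kappa\Delta$ satisfies $(\tau,b)\in\operatorname{conv}\Lambda'$ for some $b\le\rho\kappa$. For fixed $\tau$, minimizing $b$ is a linear program in the convex weights with $d+1$ equations. It has an optimal solution with at most $d+1$ positive weights. Thus $\kappa\Delta$ is covered by the compact convex sets

$$\mathcal Q_{\mathcal I}=\{\tau\in\kappa\Delta:(\tau,b)\in\operatorname{conv}\mathcal I\text{ for some }b\le\rho\kappa\},\qquad \mathcal I\subseteq\Lambda',\ |\mathcal I|\le d+1.$$

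One of them has volume at least $2^{-N}\operatorname{vol}(\kappa\Delta)$. The volume of a convex body is at most its inradius times its surface area, and surface area is monotone under inclusion of convex bodies. Therefore, this set $\mathcal Q_{\mathcal I}$ contains a closed ball of radius $\gamma\kappa$. From now on, $\tau$ denotes its center.

It follows that $\mathcal I=\{(a^j,b_j):j=0,\dots,d\}$ with affinely independent $a^j$. Let $a\mapsto\beta+s^\top(a-\tau)$ be the affine function with value $b_j$ at $a^j$. On the ball, its values lie in $[0,\rho\kappa]$. Hence $0\le\beta\le\rho\kappa$ and $\|s\|\le\rho/\gamma$.

*Step 3: Construction of the system.* Define

$$l_j(y)=b_j+(a^j-\tau)^\top y=\beta+(a^j-\tau)^\top(y+s),\qquad \Sigma=\{y:l_j(y)\ge-\rho\kappa\ \text{ for all } j\}.$$

The origin is an interior point of $\Sigma$ because $b_j\ge0$. The convex hull of the $a^j$ contains the ball from Step 2, so

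$$\min_j l_j(y)\le\rho\kappa-\gamma\kappa\|y+s\|.$$

Every $y\in\Sigma$ thus satisfies $\|y\|\le 2\rho/\gamma+\|s\|\le r$. Being bounded, full-dimensional, and defined by $d+1$ inequalities, $\Sigma$ is a simplex. Label its vertices $y^0,\dots,y^d$ so that $l_j(y^i)=-\rho\kappa$ for $i\ne j$, and set $c_i=\tau^\top y^i-\rho\kappa$.

The point $(a^j,b_j)$ satisfies all inequalities of (1) with $i\ne j$. Now write $0=\sum_i\lambda_iy^i$ as a convex combination. Adding the inequalities of (1) with weights $\lambda_i$ gives $b\le-\rho\kappa<0$, which no point of $\Lambda$ satisfies. ∎

**Lemma 3.2** *Let $\mathcal U$ be a nonempty compact subset of a Euclidean space and $\mathcal C=\operatorname{conv}\mathcal U$. Let $G:\mathcal Y\times\mathcal C\to\mathbb R$ be continuous and convex in each of its two arguments. Then $\varphi(y)=\min_{u\in\mathcal U}G(y,u)$ attains its maximum over $\mathcal Y$ on $\mathcal Y_{H(\mathcal U)-1}$.*

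*Proof* Let $\mathcal F$ be a face of least dimension that contains a maximizer, and let $d=\dim\mathcal F$. We must show that $H(\mathcal U)\ge d+1$. This is clear for $d=0$. Otherwise, we work in the affine hulls of $\mathcal F$ and $\mathcal C$, and we have

$$\max_{\mathcal F}\varphi>\max_{\partial\mathcal F}\varphi.\tag{2}$$

Inequality (2) survives uniformly small perturbations of $G$, which permits the following regularization. Compose $G$ with homotheties of ratio slightly below one about interior points of $\mathcal F$ and $\mathcal C$. The result is separately convex on a product of convex neighborhoods of these sets. Convolve it with a nonnegative smooth kernel of integral one and small support, which preserves separate convexity. Finally, add a small positive multiple of $\|y\|^2+\|u\|^2$. We may thus assume that $G$ is smooth near $\mathcal F\times\mathcal C$, that $\nabla^2_{yy}G$ and $\nabla^2_{uu}G$ are positive definite there, and that (2) holds.

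By (2), the maximum of $\varphi$ over $\mathcal F$ is attained at an interior point. After a translation and the subtraction of a constant, this point is $0$ and $\varphi(0)=0$. Set

$$\tilde G(y,u)=G(0,u)+\nabla_yG(0,u)^\top y,\qquad \psi(y)=\min_{u\in\mathcal U}\tilde G(y,u).$$

Uniformly on $\mathcal C$, we have $\nabla^2_{uu}\tilde G(y,u)=\nabla^2_{uu}G(0,u)+O(\|y\|)$. Hence there is $r>0$ such that $\|y\|\le r$ implies that $y\in\mathcal F$ and that $\tilde G(y,\cdot)$ is convex on $\mathcal C$. For $0<\|y\|\le r$, strict convexity of $G$ in $y$ gives

$$\psi(y)<\varphi(y)\le0=\psi(0).$$

Since $\psi$ is concave, $\psi(y)<0$ holds for all $y\ne0$.

Apply Lemma 3.1 to $\Lambda=\{(\nabla_yG(0,u),G(0,u)):u\in\mathcal U\}$. The $d+1$ sets $\{u\in\mathcal C:\tilde G(y^i,u)\le c_i\}$ are convex and form a critical family for $\mathcal U$. ∎

**Theorem 3.1** *Fix $\mathcal Y$ and $\mathcal Z^0$. Consider all ESIPs that satisfy Assumptions 1 and 2 and whose constraint functions are convex in $y$. A closed set $\mathcal T\subseteq\mathcal Y$ is a test set for all of them if and only if*

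$$\mathcal T\supseteq\mathcal Y_{H(\mathcal Z^0)-1}.$$

*Necessity already holds for uncoupled instances that are affine in $y$.*

*Proof* For sufficiency, fix $x$ and let $t$ be the supremum of $g^\diamond(x,\cdot)$ over $\mathcal Y_{H(\mathcal Z^0)-1}$. If $t=\infty$, there is nothing to prove. Otherwise, the function

$$G(y,z)=\max\{g(x,y,z)-t,\ \max\nolimits_i h_i(y,z)\}\tag{3}$$

is separately convex, and $\min_{z\in\mathcal Z^0}G(y,z)\le0$ is equivalent to $g^\diamond(x,y)\le t$. This holds on the skeleton and, by Lemma 3.2, on all of $\mathcal Y$.

For necessity, let $\bar y\in\mathcal Y_{H(\mathcal Z^0)-1}$. If $\bar y$ is a vertex, take for $g$ an affine function of $y$ that exposes it. Otherwise, there is a critical family $\mathcal A_0,\dots,\mathcal A_d$ with $d\ge1$ and $\bar y\in\mathcal Y_d$. Choose $z^j\in\mathcal Z^0\cap\bigcap_{i\ne j}\mathcal A_i$. Replacing $\mathcal A_i$ by its subset $\operatorname{conv}\{z^j:j\ne i\}$, we may assume that the sets are compact. For $w$ in the standard $d$-simplex, let

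$$G(w,z)=\sum_{i=0}^d w_i\operatorname{dist}(z,\mathcal A_i).$$

This function is affine in $w$ and convex in $z$. Its minimum over $\mathcal Z^0$ is zero if some $w_j$ vanishes and positive otherwise.

Now add a term $\tau^\top w$. The function $\tau\mapsto\max_w\min_z(G(w,z)+\tau^\top w)$ is convex, hence differentiable almost everywhere. Every maximizing $w$ is a subgradient, so the maximizer is unique for almost all $\tau$. For small $\tau$, it lies in the relative interior of the simplex. Proposition 2.1, with this relative interior as $\mathcal W$, completes the proof. ∎

Recourse variables that enter in a jointly convex way need not be counted.

**Corollary 3.1** *Under Assumptions 1 and 2, let $z=(u,v)$ and $\mathcal Z^0=\mathcal U\times\mathcal V$ with $\mathcal V$ convex. Let the constraint functions be jointly convex in $(y,v)$ for every $u\in\operatorname{conv}\mathcal U$. Then $\mathcal Y_{H(\mathcal U)-1}$ is a test set. In particular, if $\mathcal U$ is the intersection of $\mathbb Z^p\times\mathbb R^k$ with a compact convex set, then $\mathcal Y_{2^p(k+1)-1}$ is a test set.*

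*Proof* With $G$ from (3), the function $\min_{v\in\mathcal V}G(y,u,v)$ is continuous and separately convex in $y$ and $u$. Apply Lemma 3.2. ∎

For $p=k=0$, this is the vertex theorem. If $u$ is a single variable, continuous or integer, the edges suffice. For bounded mixed-integer linear recourse with data affine in $y$, the number $p$ counts the integer variables, and $k$ counts only the continuous variables with uncertain coefficients.

### 3.2 Nonconvex Recourse Functions

Without convexity in $z$, we argue topologically. We use the following case of the coincidence theorem of Eilenberg and Montgomery [21].

**Lemma 3.3** ([21]) *Let $\mathcal N$ be a compact metric space, and let $\pi,\sigma:\mathcal N\to\mathcal Y$ be continuous. If $\pi^{-1}(y)$ is nonempty and contractible for every $y$ in the polytope $\mathcal Y$, then $\pi$ and $\sigma$ agree at some point.*

The next theorem involves no convexity of the constraints. It states that every parameter value is a convex combination of skeleton points that share one recourse decision. The proof uses probability measures with at most $m$ atoms, a standard construction in topology [22].

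**Theorem 3.2** *Let $\ell\ge m(k+1)-1$, and let $\mathcal S\subset\mathcal Y_\ell\times\mathbb R^k$ be compact. Suppose that $\mathcal S(y)=\{z:(y,z)\in\mathcal S\}$ is nonempty and $m$-simple for every $y\in\mathcal Y_\ell$. Then, for every $\bar y\in\mathcal Y$, there is $z\in\mathbb R^k$ with*

$$\bar y\in\operatorname{conv}\{y\in\mathcal Y_\ell:z\in\mathcal S(y)\}.$$

*Proof* Suppose that the claim fails for $\bar y$, and translate so that $\bar y=0$.

*Step 1: A separating field.* For each $z$, strict separation yields a vector $a$ with $a^\top y>1$ for all $y$ such that $(y,z)\in\mathcal S$. The admissible vectors form a convex set. Since $\mathcal S$ is compact, each of them remains admissible in a neighborhood of $z$. A partition of unity thus gives a smooth map $a:\mathbb R^k\to\mathbb R^{n_y}$ with $a(z)^\top y>1$ on $\mathcal S$.

*Step 2: A generic shift.* For a face $\mathcal F$, let $\mathcal F^\perp$ be the orthogonal complement of its direction space. If $\dim\mathcal F>\ell$, the set

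$$\Big\{\sum_{j=1}^m\lambda_ja(z^j)-\nu:\ \sum_{j=1}^m\lambda_j=1,\ z^j\in\mathbb R^k,\ \nu\in\mathcal F^\perp\Big\}$$

is a smooth image of a space of dimension $m(k+1)-1+n_y-\dim\mathcal F<n_y$. It therefore has measure zero. Subtract from $a$ a small constant vector outside these finitely many sets. Then:

- (i) $a(z)^\top y>0$ for all $(y,z)\in\mathcal S$;
- (ii) no convex combination of $m$ values of $a$ lies in $\mathcal F^\perp$ for a face $\mathcal F$ with $\dim\mathcal F>\ell$.

*Step 3: Extension to $\mathcal Y$.* Treat the faces $\mathcal F$ of dimension greater than $\ell$ in order of increasing dimension. Choose $c$ in the relative interior of $\mathcal F$. For every pair $(y,z)$ already present with $y$ in the relative boundary of $\mathcal F$, add the pairs $(c+t(y-c),tz)$, $t\in[0,1]$. The result is a compact set $\hat{\mathcal S}\subset\mathcal Y\times\mathbb R^k$ that agrees with $\mathcal S$ over $\mathcal Y_\ell$. Each new section is a scaled copy of an old one or equals $\{0\}$. All sections are therefore nonempty and $m$-simple.

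*Step 4: A coincidence.* Let $\mathcal N$ consist of the pairs $(y,\mu)$ in which $y\in\mathcal Y$ and $\mu$ is a probability measure supported on at most $m$ points of $\hat{\mathcal S}(y)$. With the weak topology on measures, $\mathcal N$ is metrizable. It is compact as a continuous image of the compact set of tuples $(y,\lambda,z^1,\dots,z^m)$ with convex weights $\lambda$ and $z^j\in\hat{\mathcal S}(y)$.

The fibers of $\pi(y,\mu)=y$ are contractible. Indeed, $\hat{\mathcal S}(y)$ has finitely many components, so contracting each of them to a point defines a homotopy of $\hat{\mathcal S}(y)$. Pushing measures forward along it does not increase the number of atoms. This deforms the fiber into the set of all probability measures on at most $m$ fixed points, which is a simplex contained in the fiber.

Let $\sigma(y,\mu)$ be the Euclidean projection of $y-\int a\,d\mu$ onto $\mathcal Y$. By Lemma 3.3, some $(y,\mu)\in\mathcal N$ satisfies $\sigma(y,\mu)=y$. With $\bar a=\int a\,d\mu$, this means

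$$\bar a^\top(y'-y)\ge0\quad\text{for all }y'\in\mathcal Y.\tag{4}$$

Hence $\bar a\in\mathcal F^\perp$ for the face $\mathcal F$ that contains $y$ in its relative interior. By (ii), $y\in\mathcal Y_\ell$. Thus $\mu$ is supported on $\mathcal S(y)$, and (i) gives $\bar a^\top y>0$. This contradicts (4) with $y'=0$. ∎

Theorem 3.2 contains a version for compact sets of the Helly bound in [11–13]. Let $\mathcal A_0,\dots,\mathcal A_d\subset\mathbb R^k$ be compact, with all intersections of one or more of them $m$-simple. On the standard simplex, set $\mathcal S(y)=\bigcap_{i:y_i>0}\mathcal A_i$. If every $m(k+1)$ or fewer of the sets intersect, the theorem applied at the barycenter yields a point common to all.

**Theorem 3.3** *Fix $\mathcal Y$ and integers $m,n_z\ge1$. Consider all ESIPs with $n_z$ lower-level variables that satisfy Assumptions 1 and 3 and whose constraint functions are quasiconvex in $y$. A closed set $\mathcal T\subseteq\mathcal Y$ is a test set for all of them if and only if*

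$$\mathcal T\supseteq\mathcal Y_{m(n_z+1)-1}.$$

*Necessity already holds for uncoupled instances that are affine in $y$, satisfy Assumption 3(a), and have at most $m$ global minimizers in each (LLP).*

*Proof* Let $\ell=m(n_z+1)-1$. For sufficiency, fix $x$ and assume that $t=\sup_{\mathcal Y_\ell}g^\diamond(x,\cdot)$ is finite. For $y\in\mathcal Y_\ell$, let $\mathcal S(y)$ be the sublevel set at level $t$ in case (a), and the set of global minimizers in case (b). The graph $\mathcal S$ is compact; in case (b), this follows from continuity of $g^\diamond$. Its sections are nonempty and $m$-simple, and $g\le t$ and $h\le0$ hold on $\mathcal S$.

Given $\bar y\in\mathcal Y$, take $z$ from Theorem 3.2. Then $z\in\mathcal Z^0$, and quasiconvexity gives $g(x,\bar y,z)\le t$ and $h(\bar y,z)\le0$. Hence $g^*(x)\le t$.

For necessity, let $\mathcal Z^0$ be the union of $m$ disjoint closed unit balls with centers $c^1,\dots,c^m$. Identify $\mathbb R^\ell$ with the space of all $w=(s,w^1,\dots,w^m)\in\mathbb R^m\times(\mathbb R^{n_z})^m$ such that $\sum_js_j=0$. For $\theta\ge0$ and $z$ in the $j$th ball, set

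$$G_\theta(w,z)=s_j+(w^j)^\top(z-c^j)+\theta\|z-c^j\|^2.\tag{5}$$

The minimum over the $j$th ball is at most $s_j$, with equality if and only if $w^j=0$. Since the $s_j$ sum to zero, $\min_zG_\theta(w,z)$ is zero for $w=0$ and negative otherwise. The sublevel sets in $z$ are unions of at most $m$ disjoint compact convex sets. For $\theta=1$, each ball contains at most one minimizer. Proposition 2.1 applied to $G_1$ completes the proof. ∎

In particular, if $g$ is quasiconvex in $y$ and an uncoupled lower level always has a unique global minimizer, the $n_z$-skeleton suffices. The number of local minimizers is irrelevant.

### 3.3 Limits of the Assumptions

By Theorem 3.3, no fixed face dimension suffices if $m$ is unbounded, even for $n_z=1$. Two other natural relaxations fail as well.

**Example 3.1** (*Connectedness does not replace contractibility*) Let $\mathcal Y$ be the standard simplex in $\mathbb R^{n_y}$. The complete graph $\mathcal Y_1$ has a homeomorphic copy $\mathcal Z^0\subset\mathbb R^3$. Let $\lambda:\mathcal Z^0\to\mathcal Y_1$ be a homeomorphism and $g=\lambda(z)^\top y$. Within a sublevel set, every point is joined to a vertex along its edge, and any two vertices are joined by an edge. All sublevel sets are thus connected. Nevertheless, $g^\diamond=\min_iy_i$ is maximized only at the barycenter.

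**Example 3.2** (*Coordinatewise convexity does not replace convexity in $y$*) Let $\mathcal Y=[-1,1]^{n_y}$, $\mathcal Z^0=[-n_y,n_y]$, and $g=(z-\sum_iy_i)^2-\|y\|^2$. This function is affine in each $y_i$ and strictly convex in the scalar $z$. Nevertheless, $g^\diamond=-\|y\|^2$ is maximized only at the center.

## 4 Consequences for Discretization

Replacing $\mathcal Y$ by a test set leaves $g^*$ unchanged and hence preserves feasible points and Slater points. The algorithm of [4] can therefore be run on a skeleton. Its lower bounding procedure solves

$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad g^\diamond(x,y)\le0\ \text{ for all }y\in\mathcal D\tag{LBP}$$

for a finite set $\mathcal D$, and then adds to $\mathcal D$ an approximate solution $y^j$ of (MLP) at the iterate $x^j$.

**Proposition 4.1** *Let $\mathcal Y_\ell$ be a test set with $\ell\le\dim\mathcal Y$. Let $g^\diamond(x,\cdot)$ be finite and $L$-Lipschitz for every $x\in\mathcal X$. Run the lower bounding procedure with (MLP) restricted to $\mathcal Y_\ell$ and solved to tolerance $\varepsilon/2$. Then at most*

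$$N_\ell\,\big(1+4L\operatorname{diam}(\mathcal Y)/\varepsilon\big)^\ell$$

*iterates satisfy $g^*(x^j)>\varepsilon$, where $N_\ell$ is the number of $\ell$-dimensional faces of $\mathcal Y$.*

*Proof* If $g^*(x^j)>\varepsilon$ and $i<j$, then $g^\diamond(x^j,y^j)>\varepsilon/2$ and $g^\diamond(x^j,y^i)\le0$. Hence $L\|y^j-y^i\|>\varepsilon/2$. The bound follows by comparing volumes of disjoint balls in the affine hull of each $\ell$-dimensional face. ∎

If $\mathcal Y$ is the convex hull of $M$ scenarios, then $N_\ell\le\binom{M}{\ell+1}$. For fixed $\ell$, the bound is then polynomial in $M$ and $L\operatorname{diam}(\mathcal Y)/\varepsilon$, with no further dependence on $n_x$ or $n_y$.

The results also apply to smooth problems that are nonconvex in $y$, through the quadratic shift used in adaptive convexification [23]. Let $\mathcal Y=[0,1]^{n_y}$ and $q\in\mathbb N$. Let $\mathcal D_q$ consist of the points of $\mathcal Y$ whose coordinates are all multiples of $q^{-2}$, with at least $n_y-\ell$ of them multiples of $q^{-1}$. This is a fine grid on the $\ell$-dimensional faces of a coarse grid, and it has $O(q^{n_y+\ell})$ points.

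**Proposition 4.2** *Let $\mathcal Y=[0,1]^{n_y}$ and let the lower level be uncoupled. Let Assumption 2 hold with $\ell=H(\mathcal Z^0)-1$, or Assumption 3 with $\ell=m(n_z+1)-1$, and let $\ell\le n_y$. Suppose that $g$ is $L$-Lipschitz in $y$ and that $g+\alpha\|y\|^2$ is convex in $y$ for some $\alpha\ge0$. Then, for all $x\in\mathcal X$,*

$$g^*(x)-\max_{y\in\mathcal D_q}g^\diamond(x,y)\le\Big(\frac{\alpha n_y}{4}+\frac{L\sqrt\ell}{2}\Big)q^{-2}.$$

*Proof* Let $\mathcal Q$ be a cube of the coarse grid, with center $c$. The function $g+\alpha\|y-c\|^2$ is convex in $y$, and the added term affects neither Assumption 2 nor Assumption 3. Theorem 3.1 or 3.3, applied on $\mathcal Q$, gives

$$\max_{\mathcal Q}g^\diamond(x,\cdot)\le\max_{y\in\mathcal Q_\ell}\big(g^\diamond(x,y)+\alpha\|y-c\|^2\big)\le\max_{\mathcal Q_\ell}g^\diamond(x,\cdot)+\frac{\alpha n_y}{4q^2}.$$

Every point of $\mathcal Q_\ell$ is within $\sqrt\ell/(2q^2)$ of $\mathcal D_q$, and $g^\diamond(x,\cdot)$ is $L$-Lipschitz. ∎

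Accuracy $\varepsilon$ is thus reached with $O(\varepsilon^{-(n_y+\ell)/2})$ points. For the class given by Assumption 3, neither this exponent nor that of Proposition 4.1 can be improved, even by a discretization tailored to the instance.

**Proposition 4.3** *Let $m,n_z\ge1$ and $\ell=m(n_z+1)-1\le n_y$. For each $\alpha\in\{0,1\}$, there is an instance satisfying Assumption 3 and the hypotheses of Proposition 4.2 with the following property. If a finite set $\mathcal D\subset\mathcal Y$ gives (LBP) a value of at least $f^*-\varepsilon$, with $0<\varepsilon\le1/2$, then*

$$|\mathcal D|\ge c\,\varepsilon^{-\ell}\quad(\alpha=0),\qquad |\mathcal D|\ge c\,\varepsilon^{-(n_y+\ell)/2}\quad(\alpha=1),$$

*where $c>0$ does not depend on $\varepsilon$.*

*Proof* Let $x=(x_0,\xi)\in[-1,1]\times[0,1]^{n_y}$ and $f(x)=x_0$. Write $y-\xi=(w,w')\in\mathbb R^\ell\times\mathbb R^{n_y-\ell}$. With $\mathcal Z^0$ and $G_0$ from (5), set

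$$g(x,y,z)=G_0(w,z)-\alpha\|w'\|^2-x_0.$$

The function $\min_zG_0(\cdot,z)$ is continuous, positively homogeneous, and negative away from the origin. It is therefore at most $-c'\|w\|$ for some $c'>0$. It follows that $g^*(x)=-x_0$ and $f^*=0$.

By hypothesis, each point $(-2\varepsilon,\xi)$ is infeasible in (LBP). Hence, for each $\xi\in[0,1]^{n_y}$, some $y\in\mathcal D$ satisfies $c'\|w\|+\alpha\|w'\|^2<2\varepsilon$. For fixed $y$, the set of such $\xi$ has volume $O(\varepsilon^\ell)$ if $\alpha=0$ and $O(\varepsilon^{\ell+(n_y-\ell)/2})$ if $\alpha=1$. These sets must cover the unit cube. ∎

For $m=1$, these instances also satisfy Assumption 2, with $H(\mathcal Z^0)-1=\ell$.

## 5 Conclusions

The vertex theorem for ESIPs over polytopes is the zero-dimensional case of a general statement. For separately convex constraints, the faces that must be checked are determined exactly by the Helly number of the lower-level host set. For constraints that are quasiconvex in the parameters and have at most $m$ recourse modes in the sense of Assumption 3, the exact dimension is $m(n_z+1)-1$. Neither dimension depends on the number of parameters, design variables, or constraints.

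The reduction is effective when there are many parameters and few complicating recourse variables. It does not make (MLP) easy in general, since a box has exponentially many faces and even $\ell=0$ includes convex maximization. We also do not claim that the case study in [4], which has nonlinear state equations, satisfies our assumptions. Finding structural conditions on such equations that yield a small test set is a natural next step.
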